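\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\OS}{\textsc{OnlineSearch}\xspace}
\newcommand{\ltos}{\textsc{LearnToSearch}\xspace}
\newcommand{\dbl}{\textsc{Double}\xspace}
\newcommand{\pdbl}{\textsc{Predict-and-Double}\xspace}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\comp}{\mathrm{CR}}
\newcommand{\err}{\mathrm{er}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathbb{X}}
\newcommand{\dist}{\mathbb{D}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}

\title{A Short Proof of the Sample Complexity of\\ Learning-Augmented Online Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anand, Ge, Kumar and Panigrahi generate predictions for online search by regression, with a loss that tracks the competitive ratio. Their main theorem bounds the number of samples needed for an expected ratio of $1+O(\epsilon)$. We give a short proof that $O(B(d\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ samples suffice with probability $1-\delta$, where $d$ is the pseudo-dimension and $B$ bounds the loss. The proof needs only the Sauer--Shelah lemma, Markov's inequality and a one-line identity. The original proof takes $B$ to be $H$, the log-range of the costs, and under that hypothesis we recover the original theorem. Without it, we show that the theorem is false as printed, and that $H$ must be replaced by $\min\{e^H,5/\epsilon\}$. With this value of $B$, our bound holds unconditionally and is tight for their algorithm up to a constant factor. The proof also covers the agnostic model.
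\end{abstract}

\section{Introduction}

Predictions allow an online algorithm to beat its worst-case competitive ratio, but they must first be learned from past instances. This leads to a basic question: {\em how many past instances are needed before the algorithm is nearly optimal?}

Anand, Ge, Kumar and Panigrahi~\cite{AGKP} studied this question for the \OS problem, which includes ski rental and its generalizations. Here a sequence of requests is known in advance, but it stops at an unknown time $T$. The algorithm buys solutions as it goes, and at each time it must own one that serves the requests so far. Solutions can be combined, and the optimal cost of a prefix is nondecreasing in its length. The {\em competitive ratio} on an input is the total amount paid divided by the optimal cost of the first $T$ requests.

Their learner predicts the logarithm of the optimal cost, a number in $[0,H]$, from a feature vector. It picks a predictor from a class of pseudo-dimension $d$ by approximately minimizing an asymmetric loss on the sample. Their main theorem~\cite[Theorem~6]{AGKP} concerns classes that contain a perfect predictor. It states that
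\begin{equation}\label{eq:printed}
O\left(\frac{H\, d\,\log\frac1\epsilon\,\log\frac1\delta}{\epsilon}\right)
\end{equation}
samples give an expected competitive ratio of $1+O(\epsilon)$ with probability $1-\delta$. In this paper, {\em we simplify the proof of this theorem and correct its dependence on $H$}.

\subsection{Our Contributions}

Sections~\ref{sec:without} and~\ref{sec:with} reprove the two facts that we need about the online algorithms of~\cite{AGKP}. The main argument is in Section~\ref{sec:learn}. We show there (Theorem~\ref{thm:main}) that if the loss is at most $B$, then
\begin{equation}\label{eq:ours}
O\left(\frac{B\left(d\log\frac1\epsilon+\log\frac1\delta\right)}{\epsilon}\right)
\end{equation}
samples give an expected ratio of $1+16\epsilon$. We use the same learner and loss as~\cite{AGKP}, and allow any approximate minimizer. The extensions to approximate offline solutions (Corollary~\ref{cor:approx}) and to the agnostic model (Theorem~\ref{thm:agnostic}) follow.

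The proof rounds each loss to a bit, using a random threshold hidden from the learner. It then takes a product over a double sample, with a factor $1-v$ for each training bit $v$ and a factor $1+v'$ for each fresh bit $v'$. Given the training sample, the mean of this product is exponentially large if the learner has overfitted. Its overall mean, however, is at most the number of bit patterns, because
\begin{equation}\label{eq:identity}
\tfrac12(1-v)(1+v')+\tfrac12(1-v')(1+v)=1-vv'\le 1 .
\end{equation}
Markov's inequality finishes the argument. This computation and a count of the patterns replace Lemmas~9--16 of~\cite{AGKP}. We use no covering numbers, Lipschitz estimates or normalized errors, and the upper bound needs neither Chebyshev's nor Bernstein's inequality.

\subsection{Why the statement needs a correction}

The proof of~\eqref{eq:printed} assumes that the loss lies in $[0,H]$; see the proof of Lemma~12 and the statement of Lemma~16 in~\cite{AGKP}.\footnote{It also treats the loss as Lipschitz, although the loss has a jump. Our argument does not need continuity.} Under this assumption, \eqref{eq:ours} with $B=H$ implies~\eqref{eq:printed}. But the loss grows exponentially with the error in the log-cost, and in general it can be of order
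\[
B^\star=\min\{e^H,\,5/\epsilon\}.
\]

We therefore do not prove~\eqref{eq:printed} unconditionally, and no proof can. For $H=\ln(1/\epsilon)$ and $\delta=1/4$, the bound~\eqref{eq:printed} is $O(d\log^2(1/\epsilon)/\epsilon)$, whereas Theorem~\ref{thm:lower} shows that every learner needs $\Omega(d/\epsilon^2)$ samples, even for classical ski rental. The same theorem shows that, for small $\epsilon$ and $\delta$, the bound~\eqref{eq:ours} with $B=B^\star$ is the worst-case sample complexity of the algorithm of~\cite{AGKP}, up to a constant factor. So our theorem implies theirs, up to constants, for all such values of $(d,H,\epsilon,\delta)$ at which theirs is valid. The lower bounds serve only to justify the correction, and the proof of the upper bound does not use them.

\subsection{Related Work}

Online algorithms with predictions were popularized by~\cite{LV,PSK}, and the problem of learning the predictions is studied in~\cite{AGP,AGKP,KBTV}, among others. For ski rental, Anand, Ge and Panigrahi~\cite{AGP} turn classification error $\eta$ into a ratio of $1+2\sqrt\eta$, and so obtain a sample bound of order $d/\epsilon^2$. The same square-root tradeoff drives our counterexample. Our lower bounds also adapt two familiar devices: rare unseen points~\cite{EHKV}, and coupon collecting against a badly chosen consistent hypothesis (see~\cite{AO}).

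Double sampling is due to Vapnik and Chervonenkis~\cite{VC}, and its zero-error form appears in~\cite{HW,BEHW}. Nonzero training error is usually handled by a relative deviation inequality~\cite{Haussler,AST,LLS,CGM}. Up to constants, our Lemma~\ref{lem:gen} follows from such inequalities and a standard count (Lemma~\ref{lem:count}). What we contribute to it is a shorter proof.

The closest argument, and the simplest earlier one that we know, is due to Portier~\cite{Portier}. His Theorem~3 treats real-valued functions through their subgraphs. It uses a shifted square-root normalization, a convexity lemma, two symmetrizations and a sub-Gaussian bound. For a boundary case, that of sets missed by the whole sample, he gives a separate exponential moment computation~\cite[inequality~(4)]{Portier}. Our use of~\eqref{eq:identity} is that computation in product form, and a related one appears in work of Steinke and Zakynthinou~\cite{SZ}. Replacing a bounded loss by a bit with the same mean is also standard (see, e.g.,~\cite{Maurer}). Our observation is that these two ideas together are enough. Averaging the zero-error computation over the hidden thresholds handles real-valued losses and nonzero training error at once, so no relative deviation inequality has to be proved.

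\section{{\sc OnlineSearch} without Predictions}\label{sec:without}

Let $\opt(t)$ denote an optimal solution for the first $t$ requests, and also its cost. We take $\opt(0)=0$ and $\opt(t)>0$ for $t\ge1$. So that the maxima below exist, we let the request sequence have a finite length, on which no bound depends.

The algorithm \dbl of~\cite{AGKP} acts at certain milestones, the first being the time at which it is started. At a milestone $\tau$, it buys $\opt(t)$ for the largest $t$ with $\opt(t)<2\,\opt(\tau)$, and makes $t+1$ the next milestone.

\begin{lemma}\label{lem:double}
Whenever it is started, \dbl pays at most $4\,\opt(t)$ up to time $t$.
\end{lemma}
\begin{proof}
The value $\opt(\tau)$ at least doubles from one milestone to the next. Its sum over the milestones $\tau\le t$ is thus at most $2\,\opt(t)$, and the purchase at $\tau$ costs less than $2\,\opt(\tau)$.
\end{proof}

\section{{\sc OnlineSearch} with Predictions}\label{sec:with}

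Now suppose that we have a prediction $\hat z>0$ of the cost $z=\opt(T)$. Algorithm~\ref{alg:pd} is the algorithm \pdbl of~\cite{AGKP}, written in terms of the predicted cost. Throughout, $0<\epsilon\le4$.

\begin{algorithm}[ht]
\caption{\pdbl with prediction $\hat z$ and parameter $\epsilon$}\label{alg:pd}
Let $t_1$ be the least $t$ with $\opt(t)\ge\frac\epsilon5\hat z$, or $\infty$ if there is none.\\
Let $t_2$ be the largest $t\ge0$ with $\opt(t)\le(1+\frac\epsilon5)\hat z$.\\
{\bf Phase 1:} Follow \dbl at all times before $t_1$.\\
{\bf Phase 2:} At time $t_1$, buy $\opt(t_2)$.\\
{\bf Phase 3:} At time $t_2+1$, start \dbl afresh.
\end{algorithm}

\begin{lemma}\label{lem:pd}
The competitive ratio of \pdbl satisfies
\[
\comp\le\begin{cases}
4 & \text{if } z<\frac\epsilon5\hat z,\\
(1+\epsilon)\,\hat z/z & \text{if } \frac\epsilon5\hat z\le z\le(1+\frac\epsilon5)\hat z,\\
5+\epsilon & \text{if } z>(1+\frac\epsilon5)\hat z.
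\end{cases}
\]
\end{lemma}
\begin{proof}
In the first case only Phase~1 runs, and Lemma~\ref{lem:double} applies. By the same lemma, Phases~1 and~2 together never cost more than $\frac{4\epsilon}5\hat z+(1+\frac\epsilon5)\hat z=(1+\epsilon)\hat z$. Phase~3 runs only in the last case, and costs at most $4z$.
\end{proof}

\section{{\sc Learn to Search}: A Short Analysis}\label{sec:learn}

\subsection{Preliminaries}

An instance of \ltos is a pair $(x,y)$ drawn from an unknown distribution $\dist$. Here $x\in\cX$ is a feature and $y=\ln\opt(T)\in[0,H]$, where $H\ge1$. The learner receives a sample $S=((x_i,y_i))_{i\le m}\sim\dist^m$. It is then shown the feature of a new instance and must solve that instance online. Its {\em expected competitive ratio} is the mean of $\comp$ over the new instance, with the outcome of training held fixed. All functions and learners are assumed measurable.

The learner knows a class $\cF$ of functions from $\cX$ to $[0,H]$. In the {\em standard model}, some $f^*\in\cF$ satisfies $y=f^*(x)$ with probability one. The {\em agnostic model} drops this requirement.

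\begin{definition}
The pseudo-dimension of $\cF$ is the largest $k$ for which there are features $x_1,\dots,x_k$ and reals $r_1,\dots,r_k$ such that the comparisons $f(x_i)>r_i$ have all $2^k$ possible outcomes as $f$ ranges over $\cF$.
\end{definition}

We write $d\ge1$ for the pseudo-dimension. The one external result that we use is the Sauer--Shelah lemma~\cite{Sauer,Shelah}: {\em if $n\ge d$, and $V\subseteq\{0,1\}^n$ does not take all $2^{d+1}$ values on any $d+1$ coordinates, then $|V|\le\sum_{j\le d}\binom nj\le(en/d)^d$.}

\subsection{From the Loss to the Competitive Ratio}

\begin{definition}[\cite{AGKP}]
The loss of a prediction $\hat y$ of the log-cost $y$ is
\[
\ell_\epsilon(y,\hat y)=\begin{cases}
\min\{e^{\hat y-y},\,5/\epsilon\}-1 & \text{if } y\le\hat y,\\
(y-\hat y)/\epsilon & \text{if } \hat y<y\le\hat y+\ln(1+\frac\epsilon5),\\
1 & \text{if } y>\hat y+\ln(1+\frac\epsilon5).
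\end{cases}
\]
The averages of $\ell_\epsilon(y,f(x))$ over $\dist$ and over $S$ are denoted $\err_{\dist,\epsilon}(f)$ and $\err_{S,\epsilon}(f)$.
\end{definition}

The middle case is at most $1/5$. Hence the loss is {\em unimodal}: as a function of $\hat y$, it is nonincreasing up to $y$ and nondecreasing afterwards. We call $B\ge1$ a {\em loss bound} if, for $\dist$-almost every $(x,y)$, we have $\ell_\epsilon(y,f(x))\le B$ for all $f\in\cF$. The number $B^\star=\min\{e^H,5/\epsilon\}$ is always a loss bound.

Algorithm~\ref{alg:learn} is the learner of~\cite{AGKP}.\footnote{In~\cite{AGKP}, the prediction is passed on as a length $\hat T$, and both the loss and the analysis identify $e^{\hat y}$ with $\opt(\hat T)$. Under this identification the two descriptions agree. To round predictions to attained costs explicitly, apply our results to the rounded class. Rounding fixes the true labels and, being nondecreasing, does not increase the pseudo-dimension.}

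\begin{algorithm}[ht]
\caption{The \ltos algorithm with parameter $\epsilon$}\label{alg:learn}
{\bf Training:} Choose any $\hat f\in\cF$ with $\err_{S,\epsilon}(\hat f)\le\inf_{f\in\cF}\err_{S,\epsilon}(f)+\epsilon$.\\
{\bf Testing:} On feature $x$, run \pdbl with $\hat z=e^{\hat f(x)}$ and parameter $\epsilon$.
\end{algorithm}

\begin{lemma}\label{lem:ratio}
On every instance, Algorithm~\ref{alg:learn} has $\comp\le1+\epsilon+5\,\ell_\epsilon(y,\hat f(x))$. Hence its expected competitive ratio is at most $1+\epsilon+5\,\err_{\dist,\epsilon}(\hat f)$.
\end{lemma}
\begin{proof}
Write $\ell$ for the loss, and consider the cases of Lemma~\ref{lem:pd}. In the first, $1+\ell=5/\epsilon$, and in the second, $1+\ell\ge\hat z/z$. In both, $\comp\le(1+\epsilon)(1+\ell)\le1+\epsilon+5\ell$. In the third, $\ell=1$ and $\comp\le5+\epsilon$.
\end{proof}

\subsection{Analysis in the Standard Model}

We now state the main theorem. In asymptotic bounds we take $\epsilon,\delta\le1/2$.

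\begin{theorem}\label{thm:main}
Let $B$ be a loss bound, let $0<\delta<1$, and suppose that
\begin{equation}\label{eq:m}
m\ \ge\ \frac{6B}{\epsilon}\left(d\ln\frac{24B}{\epsilon}+\ln\frac1\delta\right).
\end{equation}
In the standard model, with probability at least $1-\delta$, the expected competitive ratio of Algorithm~\ref{alg:learn} is at most $1+16\epsilon$.
\end{theorem}

Since $B$ can be replaced by $\min\{B,5/\epsilon\}$, this gives the bound~\eqref{eq:ours}. Scaling every payment by a factor $c$ gives the following.

\begin{corollary}\label{cor:approx}
If each solution $\opt(t)$ bought by the algorithm is replaced by one of cost at most $c\cdot\opt(t)$, then Theorem~\ref{thm:main} holds with ratio $c(1+16\epsilon)$.
\end{corollary}

The next theorem shows that the factor $B^\star$ cannot be avoided.

\begin{theorem}\label{thm:lower}
Fix $c\ge1$, and let $\epsilon\le1/(64c)$ and $\delta\le1/4$. Suppose that, for every standard-model problem with parameters $d$ and $H$, a learner with $m$ samples has expected competitive ratio at most $1+c\epsilon$ with probability at least $1-\delta$. Then the following hold, with constants that depend only on $c$.
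\begin{enumerate}
\item[(a)] For any learner, $m=\Omega\big(B^\star(d+\log\frac1\delta)/\epsilon\big)$.
\item[(b)] If the learner is Algorithm~\ref{alg:learn}, and the guarantee holds for every permitted rule for choosing $\hat f$, then $m=\Omega\big(B^\star(d\log\frac1\epsilon+\log\frac1\delta)/\epsilon\big)$.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:main} takes two lemmas. For a triple $w=(x,y,u)$, let $g_f(w)$ be $1$ if $\ell_\epsilon(y,f(x))>u$, and $0$ otherwise. The {\em pattern} of $f$ on a list of triples is the vector of these bits.

\begin{lemma}\label{lem:count}
If $m\ge d$, then $\cF$ has at most $\Pi:=(4em/d)^d$ patterns on any list of $2m$ triples.
\end{lemma}
\begin{proof}
Choose a finite subclass $\cF'$ that realizes all the patterns. For a triple $w=(x,y,u)$, unimodality says that $g_f(w)=0$ exactly when $f(x)$ lies in a certain interval. As $\cF'$ is finite, we may take this interval to be of the form $(r,r']$ for all $f\in\cF'$. So the pattern is determined by $4m$ comparisons of the form $f(x)>r$.

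No $d+1$ of these comparisons have all possible outcomes. For distinct features this is the definition of $d$, and of two comparisons at the same feature, one implies the other. Now apply the Sauer--Shelah lemma.
\end{proof}

\begin{lemma}\label{lem:gen}
Let $\dist$ be any distribution, let $B$ be a loss bound, and let $m$ satisfy~\eqref{eq:m}. For any rule that chooses $\hat f\in\cF$ from $S$, with probability at least $1-\delta$,
\[
\err_{\dist,\epsilon}(\hat f)\le2\,\err_{S,\epsilon}(\hat f)+\epsilon .
\]
\end{lemma}
\begin{proof}
If the rule is randomized, fix its random choices. Note that~\eqref{eq:m} implies $m\ge d$. We claim that the positive random variable
\[
Z=\left(1+\frac{\err_{\dist,\epsilon}(\hat f)}{2B}\right)^{m}\ \prod_{i=1}^m\left(1-\frac{\ell_\epsilon(y_i,\hat f(x_i))}{2B}\right)
\]
has mean at most $\Pi$.

Draw independent triples $w_1,w_1',\dots,w_m,w_m'$, each made of a pair $(x,y)\sim\dist$ and an independent threshold $u$ uniform in $[0,2B]$. Let $S$ consist of the pairs in $w_1,\dots,w_m$, and put
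\[
W=\prod_{i=1}^m\big(1-g_{\hat f}(w_i)\big)\big(1+g_{\hat f}(w_i')\big).
\]
Given $S$, the function $\hat f$ is fixed and the $2m$ bits are independent. The bit $g_{\hat f}(w_i)$ has mean $\ell_\epsilon(y_i,\hat f(x_i))/(2B)$, and $g_{\hat f}(w_i')$ has mean $\err_{\dist,\epsilon}(\hat f)/(2B)$. Thus $\ex[W\mid S]=Z$.

Now, before forming $S$, exchange $w_i$ and $w_i'$ according to an independent fair coin for each $i$. This does not change the law of $W$. Condition on the triples as they were before the exchanges, and let $V$ be the set of patterns $(v_1,v_1',\dots,v_m,v_m')$ of $\cF$ on them. Whichever function is chosen, $W$ is one of the nonnegative terms of the sum
\[
\sum_{(v,v')\in V}\ \prod_{i=1}^m\phi_i(v_i,v_i'),\qquad
\phi_i(a,b)=\begin{cases}(1-a)(1+b)&\text{if pair $i$ is not exchanged,}\\(1-b)(1+a)&\text{if it is.}\end{cases}
\]
The factors in each term depend on different coins, and each has mean at most $1$ by~\eqref{eq:identity}. So the sum has mean at most $|V|\le\Pi$, by Lemma~\ref{lem:count}. Hence $\ex Z=\ex W\le\Pi$, as claimed.

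By Markov's inequality, $Z\le\Pi/\delta$ with probability at least $1-\delta$. For $0\le s\le\frac12$ we have $\ln(1+s)\ge\frac34s$ and $\ln(1-s)\ge-\frac32s$. On this event, therefore,
\[
\frac{3m}{8B}\Big(\err_{\dist,\epsilon}(\hat f)-2\,\err_{S,\epsilon}(\hat f)\Big)
\le\ln Z\le\ln\frac\Pi\delta
= d\ln\frac{em\epsilon}{6Bd}+\left(d\ln\frac{24B}\epsilon+\ln\frac1\delta\right)
\le\frac{m\epsilon}{6B}+\frac{m\epsilon}{6B}.
\]
The last step uses $\ln(et)\le t$ and~\eqref{eq:m}. Dividing by $3m/(8B)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost surely $\err_{S,\epsilon}(f^*)=0$, so $\err_{S,\epsilon}(\hat f)\le\epsilon$. By Lemma~\ref{lem:gen}, $\err_{\dist,\epsilon}(\hat f)\le3\epsilon$ with probability at least $1-\delta$. Lemma~\ref{lem:ratio} then bounds the expected ratio by $1+16\epsilon$.
\end{proof}

This completes the proof of the main theorem. We turn to the lower bounds.

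\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=c\epsilon\le1/64$ and $K=\min\{e^H,1/(16\gamma)\}$. Then $K\ge2$ and $B^\star/(80c)\le K\le B^\star$. Consider ski rental with daily rent $1$ and purchase price $K$. A season is either {\em short}, with one day and $y=0$, or {\em long}, with $\lceil K\rceil+1$ days and $y=\ln K$. Buying on the first day gives ratio at least $K$ on a short season. Not doing so gives ratio at least $1+1/K$ on a long one. Call the expected ratio minus one the {\em excess}. The learner fails if its excess is more than $\gamma$.

\smallskip
(a) Let $\cX=[0,1]$, and let $\cF$ consist of the functions equal to $0$ on at most $d$ points and to $\ln K$ elsewhere. Its pseudo-dimension is $d$. Choose $a_1,\dots,a_d\in[0,1]$ independently and uniformly, and put $p=32\gamma/K\le1/4$. With probability $p$, the distribution $\dist$ returns $(a_j,0)$ for a uniform index $j$. Otherwise it returns $(x,\ln K)$ for a uniform $x\in[0,1]$. For every choice of the $a_j$, this is a standard-model problem.

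Condition on the sample, the indices drawn in generating it, and the learner's random choices in training. Suppose that the sample has at most $d/2$ short seasons. Let $Q$ be the set of features at which the learned strategy buys on the first day with probability at least $1/2$.
\begin{itemize}
\item If $Q$ has measure at most $1/2$, then the long seasons outside $Q$ give an excess of at least $\frac{1-p}2\cdot\frac1{2K}\ge3\gamma$.
\item Suppose $Q$ has measure more than $1/2$. At least $d/2$ of the $a_j$ have not been drawn, and these are still independent and uniform. With probability at least $1/2$, at least half of them lie in $Q$. They then give an excess of at least $\frac p4\cdot\frac{K-1}2\ge\frac{pK}{16}=2\gamma$.
\end{itemize}
The failure probability, averaged over the $a_j$, is thus at least $\frac12\pr[\mathrm{Bin}(m,p)\le d/2]$. Hence
\[
2\delta\ \ge\ \pr[\mathrm{Bin}(m,p)\le d/2]\ \ge\ \max\{1-2mp/d,\ (1-p)^m\}.
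\]
Since $\delta\le1/4$ and $1-p\ge4^{-p}$, we get $m\ge\frac1p\max\{\frac d4,\log_4\frac1{2\delta}\}$. This proves (a).

\smallskip
(b) Let $n=d\lfloor K/(4\gamma)\rfloor\ge32d$ and $\cX=\{1,\dots,n\}$. Let $\cF$ consist of the functions equal to $\ln K$ on at most $d$ points and to $0$ elsewhere. Its pseudo-dimension is again $d$. Let $x$ be uniform, and let every season be short.

If the sample misses at least $d$ features, training may return the function equal to $\ln K$ on $d$ of them, as it has sample error zero. At these features $t_1=1$, because $K\le5/\epsilon$, and \pdbl pays $K$. The excess is then at least $d(K-1)/n\ge2\gamma$.

Suppose that $m\le n\log_4\frac n{8d}$. The number $U$ of missed features has mean $\mu=n(1-1/n)^m\ge n4^{-m/n}\ge8d$. Its variance is at most $\mu$, since $(1-2/n)^m\le(1-1/n)^{2m}$. Chebyshev's inequality gives $\pr[U<d]\le\mu/(7\mu/8)^2<1/2$, so the learner fails with probability more than $\delta$. Therefore $m>n\log_4\frac n{8d}=\Omega(B^\star d\log(1/\epsilon)/\epsilon)$. Together with (a), this proves (b).
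\end{proof}

\subsection{Extension to the Agnostic Model}

In the agnostic model, the benchmark of~\cite{AGKP} is the number $\Delta_\cF$ that solves $\Delta=\min_{f\in\cF}\err_{\dist,\Delta}(f)$. Since it is unknown, their learner searches for a suitable parameter by doubling (Algorithm~\ref{alg:agnostic}). The starting value $\epsilon_0\le1/2$ is set by the sample size.

\begin{algorithm}[ht]
\caption{The agnostic \ltos algorithm with starting value $\epsilon_0$}\label{alg:agnostic}
{\bf for} $\epsilon=\epsilon_0,2\epsilon_0,4\epsilon_0,\dots$\\
\hspace*{10pt} Choose $f_\epsilon\in\cF$ with $\err_{S,\epsilon}(f_\epsilon)\le\inf_{f\in\cF}\err_{S,\epsilon}(f)+\epsilon/3$.\\
\hspace*{10pt} {\bf if} $\err_{S,\epsilon}(f_\epsilon)<\epsilon$, stop and run Algorithm~\ref{alg:learn} on $S$ with parameter $\epsilon$.
\end{algorithm}

\begin{theorem}\label{thm:agnostic}
Suppose that $\epsilon_0\le\Delta\le4$ and that some $f^*\in\cF$ has $\err_{\dist,\Delta}(f^*)\le\Delta$. Let $B$ be a loss bound for $\ell_{\epsilon_0}$. With $O\big(B(d\log\frac1{\epsilon_0}+\log\frac1\delta)/\epsilon_0\big)$ samples, Algorithm~\ref{alg:agnostic} has expected competitive ratio $1+O(\Delta)$ with probability at least $1-\delta$.
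\end{theorem}

Taking $\Delta=\Delta_\cF$ and $\epsilon_0=\Theta(\Delta_\cF)$ gives Theorem~21 of~\cite{AGKP}, again with $B$ in place of $H$.

\begin{proof}
We may assume $B\le5/\epsilon_0$. The loss is nonincreasing in $\epsilon$, so $B$ is a loss bound for every $\epsilon\ge\epsilon_0$. For $\epsilon\ge2$ the loss is at most $3/2$, which stops the search. So there are $k=O(\log\frac1{\epsilon_0})$ candidate values of $\epsilon$, all less than $4$. Let $m$ satisfy~\eqref{eq:m} with $\epsilon_0$ and $\delta'=\delta/(k+1)$ in place of $\epsilon$ and $\delta$. Except with probability $k\delta'$, the conclusion of Lemma~\ref{lem:gen} holds for the output of Algorithm~\ref{alg:learn} at every candidate value.

Next, the product $\prod_i\big(1+\ell_\Delta(y_i,f^*(x_i))/B\big)$ has mean at most $e^{m\Delta/B}$, and $1+s\ge e^{s/2}$ for $0\le s\le1$. By Markov's inequality, except with probability $\delta'$,
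\[
\err_{S,\Delta}(f^*)\le2\Delta+\frac{2B}m\ln\frac1{\delta'}\le3\Delta .
\]
Any candidate $\epsilon\ge5\Delta$ then has $\err_{S,\epsilon}(f_\epsilon)\le3\Delta+\epsilon/3<\epsilon$, so the search stops at some $\epsilon<10\Delta$. At that value, $\err_{S,\epsilon}(\hat f)\le\err_{S,\epsilon}(f_\epsilon)+\epsilon\le2\epsilon$, and hence $\err_{\dist,\epsilon}(\hat f)\le5\epsilon$. By Lemma~\ref{lem:ratio}, the expected ratio is at most $1+26\epsilon\le1+260\Delta$.
\end{proof}

\section{Conclusion, Limitations, and Future Work}

We derived the sample complexity of the learner of~\cite{AGKP} from the mean of a single product. The statistical part of the proof uses only that the loss is nonnegative, bounded and unimodal, so it applies to other online problems whose competitive ratio is controlled by such a loss. The published bound holds when the loss is at most $H$, and in general $H$ must be replaced by $\min\{e^H,5/\epsilon\}$. Our bound is tight for Algorithm~\ref{alg:learn}, but it exceeds the lower bound for arbitrary learners by a factor of up to $\log(1/\epsilon)$. We have not determined whether a different learner removes this factor.

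\end{document}
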